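\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{booktabs,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the Schoenberg characterization of\\
non-stationary isotropic positive definite kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Benning and Sch\"olpple
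that describes all continuous $O(d)$-invariant positive definite kernels on
$\R^d$, for $2\le d\le\infty$. Neither Schoenberg's theorems on spheres nor their
extensions to product spaces are assumed. The expansion comes from Bessel's
inequality, applied on the sphere if $d<\infty$ and on discrete cubes if
$d=\infty$. On the cube, an exact identity shows that the Bernstein polynomials
of the kernel have positive definite coefficients, and the law of large numbers
turns this into the required power series.

\smallskip
\noindent\textbf{Keywords}: positive definite kernels, isotropy, Schoenberg's
theorem, Bernstein polynomials

\noindent\textbf{2020 MSC}: 33C55, 41A10, 42A82, 43A35
\end{abstract}

\section{Introduction}
\label{sec:intro}

A kernel $K\colon X\times X\to\CC$ on a set $X$ is \emph{positive definite} if
every finite matrix $[K(x_i,x_j)]_{i,j}$ is Hermitian and positive semidefinite.
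Write $\R^\infty:=\ell^2$, and let $\Sph$ be the unit sphere and $O(d)$ the set of
linear isometries of $\R^d$. A kernel on $\R^d$ or on $\Sph$ is \emph{isotropic} if
\[
  K(Ux,Uy)=K(x,y)\qquad\text{for all $x,y$ and all }U\in O(d).
\]

Schoenberg \cite{Sch} showed that the continuous isotropic positive definite
kernels on $\Sph$ are the series in $\scp xy$ with nonnegative summable
coefficients, taken in Gegenbauer polynomials if $d<\infty$ and in monomials if
$d=\infty$. Versions for products $X\times\Sph$, where the coefficients become
kernels on $X$, are due to Berg and Porcu \cite{BP}, Estrade, Fari\~nas and Porcu
\cite{EFP}, and Guella and Menegatto \cite{GM}. Benning and Sch\"olpple
\cite[Thm.~2.2]{BS} settled the case of $\R^d$. They apply \cite{GM} to
$\R^d\setminus\{0\}\simeq(0,\infty)\times\Sph$ and then continue the coefficients
to the origin, by different arguments in finite and infinite dimension. The
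expansion itself is thus imported from a result that contains both of
Schoenberg's theorems.

In this note we prove the whole theorem, expansion included, from textbook
analysis. The main saving is in the case $d=\infty$, where the known proofs need a
substantial tool already for kernels on $\Sph$. Table~\ref{tab} lists these tools
and what replaces them.

\begin{table}[ht]
\caption{Ingredients of earlier proofs and of the present one.}
\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.9cm}p{6.3cm}p{4.2cm}}
\toprule
Step & Earlier arguments & This note\\
\midrule
Expansion, $d<\infty$
& Abel summability of spherical harmonic expansions \cite{Sch,BP}
& Bessel's inequality\\
Expansion, $d=\infty$
& Gegenbauer asymptotics uniform in the degree \cite{Sch}; or absolutely
  monotonic functions, see \cite{BGKP}; or extreme points \cite{CR}; or
  differentiability theorems \cite{BP}; or Krawtchouk estimates \cite{DP}
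& The finite identity \eqref{eq:bernstein} and the weak law of large numbers\\
The origin
& Two extension arguments \cite{BS}
& Radius $0$ is allowed from the start\\
Continuity in $(\norm x,\norm y,\scp xy)$
& Gluing of two parametrizations \cite{BS}
& Read off from the series\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier argument is that of Damase and Pascoe \cite[Sec.~4]{DP}, who
derive Schoenberg's theorem for $d=\infty$ from discrete cubes. By their
description, that proof uses estimates for Krawtchouk polynomials. We also use
cubes, but we average the kernel over a \emph{random} pair of vertices with
correlation $t$. The powers $t^n$ then appear exactly on every finite cube, so no
special function has to be estimated.

The components of this step are known. The correlated pair defines the noise
operator of Boolean analysis \cite[Ch.~2]{OD}, and the passage to the limit is
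Bernstein's proof of the Weierstrass theorem \cite{Ber}. Yang and Salman \cite{YS}
diagonalize neural network kernels on the cube and relate the eigenvalues to
Taylor coefficients. Otten, Nguyen and Watts \cite[Prop.~4.2]{ONW} argue in the
direction opposite to ours: they start from Schoenberg's series and deduce that
its Bernstein polynomials on $[0,1]$ have nonnegative coefficients. Khoshnevisan
\cite{Kho} uses the law of large numbers for Schoenberg's other theorem, on
stationary isotropic kernels. Our argument for $d<\infty$ is the classical one,
except that summability is obtained as in the usual proof of Mercer's theorem.
The use of Dini's theorem and the termwise continuity argument in the last part
of the proof follow \cite{BS}.

\paragraph*{Outline}
Section~\ref{sec:char} states the theorem and explains the idea of the proof.
The proof is carried out in Section~\ref{sec:proofs}. It needs one fact about
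spherical harmonics, the addition formula, which we derive in
Section~\ref{sec:harmonics}.

\section{Characterization of isotropic kernels}
\label{sec:char}

Fix $d\in\{2,3,\dots,\infty\}$. For $d<\infty$ let $\mu$ be the probability
measure on $[-1,1]$ with density proportional to $(1-t^2)^{(d-3)/2}$. Let
$P_0,P_1,\dots$ be its orthogonal polynomials, with $\deg P_n=n$ and $P_n(1)=1$,
and put $h_n:=\int P_n^2\,d\mu$. These are the normalized Gegenbauer polynomials
of index $\lambda=(d-2)/2$, written $\hat C_n^\lambda$ in \cite{BS}. For
$d=\infty$ put $P_n(t):=t^n$. In both cases $P_0\equiv1$.

\begin{theorem}[Benning and Sch\"olpple \cite{BS}]
\label{thm:main}
For $K\colon\R^d\times\R^d\to\CC$, these three conditions are equivalent.
\begin{enumerate}[label=(\roman*)]
\item\label{i} $K$ is continuous, isotropic and positive definite.
\item\label{ii} $K$ is positive definite, and
$K(x,y)=\kappa(\norm x,\norm y,\scp xy)$ for some continuous function $\kappa$ on
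$M:=\{(r,s,\gamma)\in[0,\infty)^2\times\R:|\gamma|\le rs\}$.
\item\label{iii} There are continuous positive definite kernels
$\alpha_0,\alpha_1,\dots$ on $[0,\infty)$ such that
\begin{equation}
\label{eq:rep}
K(x,y)=
\begin{cases}
\sum_{n=0}^\infty\alpha_n(\norm x,\norm y)\,
P_n\bigl(\scp{\tfrac{x}{\norm x}}{\tfrac{y}{\norm y}}\bigr)
& \text{if }x\ne0\text{ and }y\ne0,\\
\alpha_0(\norm x,\norm y)&\text{otherwise,}
\end{cases}
\end{equation}
and
\begin{enumerate}[label=(\alph*),ref=(\alph*)]
\item\label{a} the series $\sum_n\alpha_n(r,r)$ converges locally uniformly on
$[0,\infty)$,
\item\label{b} $\alpha_n(r,0)=\alpha_n(0,r)=0$ for all $n\ge1$ and $r\ge0$.
\end{enumerate}
\end{enumerate}
If they hold, then the $\alpha_n$ are unique, they are all real-valued exactly
when $K$ is, and for $d<\infty$
\begin{equation}
\label{eq:coef}
\alpha_n(r,s)=\frac1{h_n}\int_{-1}^1\kappa(r,s,rst)\,P_n(t)\,d\mu(t),
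\qquad r,s\ge0.
\end{equation}
\end{theorem}

The idea of the proof is to fix the radii $r,s\ge0$ and integrate $K(ru,sv)$
against $Y(u)Y(v)$, where $Y$ runs through an orthonormal system of functions of
the direction. Each $Y$ gives a positive definite kernel in $(r,s)$, and Bessel's
inequality bounds the sum of these kernels. With spherical harmonics, grouped by
degree, we obtain the $\alpha_n$ for $d<\infty$. With products of coordinates on
a discrete cube, we obtain the coefficients of a Bernstein polynomial of $K$ in
the variable $t=\scp uv$. These converge to the $\alpha_n$ for $d=\infty$.

\begin{remark}[Balls and product spaces]
The same proof covers open and closed balls of radius $R$, with $[0,R)$ or $[0,R]$
as the set of radii. Moreover, the radii serve only as labels in
Lemma~\ref{lem:avg} and Proposition~\ref{prop:exp}. So for any metric space $X$,
the proposition holds for every continuous $F\colon X^2\times[-1,1]\to\CC$ such
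that $F(r,s,\scp uv)$ is positive definite on $X\times\Sph$: replace the point
$ru$ by the pair $(r,u)$. A discrete $X$ gives the expansion of \cite{GM}, and a
single point gives those of \cite{Sch}.
\end{remark}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Recapitulation of standard tools}

Sums, products (Schur's theorem) and pointwise limits of positive definite
kernels are positive definite. A kernel $k$ is positive definite if and only if
$k(x,y)=\scp{\Phi(x)}{\Phi(y)}_H$ for some \emph{feature map} $\Phi$ into a complex
Hilbert space $H$ \cite{Aro}. In that case
\begin{equation}
\label{eq:cs}
|k(x,y)|\le\tfrac12\bigl(k(x,x)+k(y,y)\bigr),
\end{equation}
and expanding $\norm{\Phi(x)-\Phi(y)}_H^2$ shows that $\Phi$ is continuous if $k$
is.

Let $\nu$ be a Borel probability measure on a compact set $Q\subseteq\Sph$. By a
\emph{graded system} for $\nu$ we mean disjoint, finite, possibly empty sets
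$\cY_0,\cY_1,\dots$ of real continuous functions on $Q$ whose union is orthonormal
in $L^2(\nu)$. We then write
\[
Z_n(u,v):=\sum_{Y\in\cY_n}Y(u)Y(v).
\]
For $d<\infty$ let $\sigma$ be the uniform probability measure on $\Sph$. For each
$u\in\Sph$, the law of $\scp u\cdot$ under $\sigma$ is $\mu$. The spherical
harmonics give a graded system for $\sigma$ that satisfies the addition formula
(Section~\ref{sec:harmonics})
\begin{equation}
\label{eq:add}
Z_n(u,v)=P_n(\scp uv)/h_n.
\end{equation}
We use two properties of the $P_n$, valid for all $d\le\infty$.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} \emph{The kernel $P_n(\scp uv)$ is positive definite on $\Sph$, and
$|P_n|\le1$ on $[-1,1]$.} The first claim follows from \eqref{eq:add} if $d<\infty$
and from Schur's theorem if $d=\infty$. The second then follows from
\eqref{eq:cs}.
\item\label{P2} \emph{If $\sum_n|c_n|<\infty$, then $g=\sum_nc_nP_n$ is continuous
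on $[-1,1]$ and determines the $c_n$.} Indeed, the series converges uniformly, so
$c_n=h_n^{-1}\int gP_n\,d\mu$ if $d<\infty$, while $c_n=g^{(n)}(0)/n!$ if
$d=\infty$.
\end{enumerate}

The last tool is an elementary case of Vitali's convergence theorem.

\begin{lemma}[Limits of power series]
\label{lem:series}
Let $\sup_{m,n}|c_{m,n}|<\infty$, and suppose that $\sum_nc_{m,n}t^n\to g(t)$ as
$m\to\infty$ for every $t\in(-1,1)$. Then each limit $c_n:=\lim_mc_{m,n}$ exists,
and $g(t)=\sum_nc_nt^n$ on $(-1,1)$.
\end{lemma}

\begin{proof}
By the diagonal argument, every subsequence of the indices $m$ has a further
subsequence along which $c_{m,n}$ converges for all $n$. By dominated convergence,
the limits are the coefficients of a power series equal to $g$ on $(-1,1)$. They
therefore do not depend on the subsequence.
\end{proof}

\subsection{Proof of the expansion}

Let $K$ satisfy \ref{i}, and let $e_1,e_2$ be the first two standard basis vectors.
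Define a continuous function on $[0,\infty)^2\times[-1,1]$ by
\[
F(r,s,t):=K\bigl(re_1,\;s(te_1+\sqrt{1-t^2}\,e_2)\bigr).
\]
Given $u,v\in\Sph$ with $\scp uv=t$, write $v=tu+\sqrt{1-t^2}\,u'$ with a unit
vector $u'\perp u$. Some $U\in O(d)$ maps $e_1,e_2$ to $u,u'$, so isotropy gives
\begin{equation}
\label{eq:polar}
K(ru,sv)=F(r,s,\scp uv)\qquad\text{for all }r,s\ge0,\ u,v\in\Sph.
\end{equation}

\begin{lemma}[Averaging over directions]
\label{lem:avg}
For every measure $\nu$ and graded system as above,
\[
a_n(r,s):=\iint F(r,s,\scp uv)\,Z_n(u,v)\,d\nu(u)\,d\nu(v)
\]
is a continuous positive definite kernel on $[0,\infty)$, and
$\sum_na_n(r,r)\le F(r,r,1)$.
\end{lemma}

\begin{proof}
Continuity follows from dominated convergence. Let $\Phi$ be a feature map of $K$
and put $\varphi_Y(r):=\int Y(u)\Phi(ru)\,d\nu(u)$, the integral of a continuous
$H$-valued function over a compact set. By \eqref{eq:polar},
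$a_n(r,s)=\sum_{Y\in\cY_n}\scp{\varphi_Y(r)}{\varphi_Y(s)}_H$, which is positive
definite. The bound is Bessel's inequality: with $Y$ running over
$\cY_0\cup\dots\cup\cY_N$, orthonormality gives
\[
0\le\int\Bigl\|\Phi(ru)-\sum_YY(u)\varphi_Y(r)\Bigr\|_H^2\,d\nu(u)
=F(r,r,1)-\sum_{n=0}^Na_n(r,r).\qedhere
\]
\end{proof}

\begin{prop}[Expansion]
\label{prop:exp}
There are continuous positive definite kernels $\alpha_n$ on $[0,\infty)$ with
$\sum_n\alpha_n(r,r)\le F(r,r,1)$ and
\begin{equation}
\label{eq:exp}
F(r,s,t)=\sum_{n=0}^\infty\alpha_n(r,s)P_n(t)
\qquad\text{for all }r,s\ge0,\ t\in[-1,1].
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:cs}, any positive definite kernels obeying the stated bound satisfy
\begin{equation}
\label{eq:abs}
\sum_n|\alpha_n(r,s)|\le\tfrac12\bigl(F(r,r,1)+F(s,s,1)\bigr).
\end{equation}
For such kernels both sides of \eqref{eq:exp} are continuous in $t$, by \ref{P2}.

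\medskip\noindent\textbf{Case $d<\infty$.}
Let $\alpha_n$ be the kernels of Lemma~\ref{lem:avg} for $\sigma$ and the spherical
harmonics. By \eqref{eq:add},
\[
\alpha_n(r,s)=\frac1{h_n}\int F(r,s,t)P_n(t)\,d\mu(t).
\]
So the difference of the two sides of \eqref{eq:exp} is a continuous function of
$t$ that is orthogonal in $L^2(\mu)$ to every $P_n$, hence to every polynomial. It
vanishes by the Weierstrass theorem, since $\mu$ has full support.

\medskip\noindent\textbf{Case $d=\infty$.}
For $m\ge1$ let $\nu$ be the uniform distribution on the $2^m$ unit vectors
$m^{-1/2}(\pm1,\dots,\pm1,0,0,\dots)$. Under $\nu$ the signs $\sqrt m\,u_i$,
$i\le m$, are independent and centered. Hence
\[
\cY_n:=\Bigl\{u\mapsto\prod_{i\in I}\bigl(\sqrt m\,u_i\bigr)\ :\
I\subseteq\{1,\dots,m\},\ |I|=n\Bigr\}
\]
is a graded system. Let $a_{m,n}$ be the resulting kernels from
Lemma~\ref{lem:avg}; they are zero for $n>m$. The vector with entries
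$\xi_i:=mu_iv_i$ is uniform on $\{\pm1\}^m$ under $\nu\otimes\nu$, and
\[
\scp uv=\frac{\xi_1+\dots+\xi_m}{m},
\qquad
\sum_nZ_n(u,v)\,t^n=\prod_{i=1}^m(1+t\xi_i).
\]
Therefore
\begin{equation}
\label{eq:bernstein}
\sum_na_{m,n}(r,s)\,t^n
=\sum_{\xi\in\{\pm1\}^m}F\Bigl(r,s,\frac{\xi_1+\dots+\xi_m}{m}\Bigr)
\prod_{i=1}^m\frac{1+t\xi_i}{2}.
\end{equation}
The right side is the $m$-th Bernstein polynomial of $F(r,s,\cdot)$ on $[-1,1]$.
For $|t|\le1$ it equals $\mathbb E\,F(r,s,T_m)$, where $T_m$ is the average of $m$
independent signs with mean $t$. Since $T_m\to t$ in probability and
$F(r,s,\cdot)$ is bounded and continuous, it tends to $F(r,s,t)$.

The bound \eqref{eq:abs} applies to $(a_{m,n})_n$ for every $m$. By
Lemma~\ref{lem:series}, the limits $\alpha_n(r,s):=\lim_ma_{m,n}(r,s)$ exist and
\eqref{eq:exp} holds for $|t|<1$. The $\alpha_n$ are positive definite as pointwise
limits, and $\sum_n\alpha_n(r,r)\le F(r,r,1)$ by Fatou's lemma. Continuity in $t$
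now extends \eqref{eq:exp} to $t=\pm1$.

Finally, let $(r_k,s_k)\to(r,s)$. The power series $F(r_k,s_k,\cdot)$ converge
pointwise to $F(r,s,\cdot)$, and their coefficients are uniformly bounded by
\eqref{eq:abs}. Lemma~\ref{lem:series} gives $\alpha_n(r_k,s_k)\to\alpha_n(r,s)$,
so $\alpha_n$ is continuous.
\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{\ref{i} $\Rightarrow$ \ref{iii}:}
Take the $\alpha_n$ from Proposition~\ref{prop:exp}. At $t=1$, \eqref{eq:exp} writes
the continuous function $F(r,r,1)$ as the sum of the nonnegative continuous
functions $\alpha_n(r,r)$. Dini's theorem on compact intervals gives \ref{a}. Since
$F(r,0,t)=K(re_1,0)$ is constant in $t$, \ref{P2} gives $\alpha_n(r,0)=0$ for
$n\ge1$. As $\alpha_n$ is Hermitian, \ref{b} follows. Together, \eqref{eq:polar},
\eqref{eq:exp} and \ref{b} give \eqref{eq:rep}.

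\medskip\noindent\textbf{\ref{iii} $\Rightarrow$ \ref{ii}:}
Put $\hat x:=x/\norm x$ for $x\ne0$ and $\hat0:=e_1$. By \ref{b}, formula
\eqref{eq:rep} says that
\[
K(x,y)=\sum_n\alpha_n(\norm x,\norm y)\,P_n(\scp{\hat x}{\hat y})
\qquad\text{for all }x,y\in\R^d.
\]
So $K$ is positive definite by \ref{P1} and Schur's theorem. Also
$K(x,y)=\kappa(\norm x,\norm y,\scp xy)$ for
\[
\kappa(r,s,\gamma):=\sum_n\alpha_n(r,s)\,P_n\Bigl(\frac{\gamma}{rs}\Bigr),
\qquad(r,s,\gamma)\in M,
\]
with the convention $0/0:=0$. The term $n=0$ is the continuous function
$\alpha_0(r,s)$. A term with $n\ge1$ is continuous where $rs>0$. It is also
continuous where $rs=0$, because it is bounded by $|\alpha_n(r,s)|$, which is
continuous and vanishes there. By \eqref{eq:cs} and \ref{a} the series converges
locally uniformly, so $\kappa$ is continuous.

\medskip\noindent\textbf{\ref{ii} $\Rightarrow$ \ref{i}:}
Norms and inner products are continuous and invariant under $O(d)$.

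\medskip\noindent\textbf{Remaining claims:}
Any family $(\alpha_n)$ as in \ref{iii} satisfies \eqref{eq:exp}, by \eqref{eq:rep}
and \ref{b}. It is absolutely summable at each $(r,s)$, by \eqref{eq:cs} and
\ref{a}. So \ref{P2} gives uniqueness, and it gives \eqref{eq:coef} because
$F(r,s,t)=\kappa(r,s,rst)$. If $K$ is real-valued, conjugating \eqref{eq:exp} and
using \ref{P2} shows that $\overline{\alpha_n}=\alpha_n$. The converse is clear
from \eqref{eq:rep}.
\end{proof}

\section{Recapitulation of the addition formula}
\label{sec:harmonics}

Formula \eqref{eq:add} is classical, see e.g.\ \cite{Mul}. We include a direct
proof. Let $d<\infty$, let $V_n\subseteq L^2(\sigma)$ consist of the restrictions
to $\Sph$ of real polynomials of degree at most $n$, and set $V_{-1}:=\{0\}$.
Choose an orthonormal basis $\cY_n$ of the orthogonal complement of $V_{n-1}$ in
$V_n$. These bases form a graded system for $\sigma$, and they are what we called
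the spherical harmonics.

\begin{lemma}[Addition formula]
This system satisfies $Z_n(u,v)=P_n(\scp uv)/h_n$ for all $u,v\in\Sph$.
\end{lemma}

\begin{proof}
Put $R_n:=\sum_{k\le n}P_k/h_k$. Then $\int qR_n\,d\mu=q(1)$ for every polynomial
$q$ of degree at most $n$, because this holds for $q=P_0,\dots,P_n$.

Fix $u\in\Sph$. In spherical coordinates with pole $u$, a uniform point of $\Sph$ is
$Tu+\sqrt{1-T^2}\,W$, where $T\sim\mu$ and $W$ is an independent uniform unit vector
in $u^\perp$. Let $p$ be a real polynomial on $\R^d$ of degree at most $n$. Then
\[
q(t):=\mathbb E\,p\bigl(tu+\sqrt{1-t^2}\,W\bigr)
\]
is a polynomial of degree at most $n$, since $W$ and $-W$ have the same law and so
the odd powers of the square root cancel. Hence
\[
\int p(v)R_n(\scp uv)\,d\sigma(v)=\int qR_n\,d\mu=q(1)=p(u).
\]
In particular, when $R_n(\scp u\cdot)\in V_n$ is expanded in the orthonormal basis
$\cY_0\cup\dots\cup\cY_n$, the coefficient of $Y$ is $Y(u)$. That is,
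$R_n(\scp uv)=\sum_{k\le n}Z_k(u,v)$. This is the claim for $n=0$, and for $n\ge1$
we subtract the same identity for $n-1$.
\end{proof}

\end{document}
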